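# Proper learning of Poisson binomial distributions at the cost of reading the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note shows how to find a sum of $n$ independent Bernoulli variables whose distribution function lies between given bounds. The problem is not convex, but it can be solved in time polynomial in $n$ and in the number of bits of accuracy. As a consequence, such sums can be learned properly, and even agnostically, from the optimal number $O(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$ of samples. The learner spends constant time per sample and $O(\varepsilon^{-\alpha}\log^{O(1)}n)$ time afterwards, for any fixed $\alpha>0$. The best published time bound for proper learning was $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$.

## 1 Introduction

A Poisson binomial distribution (PBD) of order $n$ is the law of a sum of $n$ independent Bernoulli variables with arbitrary success probabilities. Learning it means finding, from samples, a distribution within total variation distance $\varepsilon$. For this task $\Theta(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$ samples are necessary and sufficient, and they can be processed in linear time [2].

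A *proper* learner must return a PBD of order $n$, which leads to a non-convex fitting problem. The first proper learners searched through a cover of the class and took quasi-polynomial time [1], [2]. Diakonikolas, Kane and Stewart [3] reduced the time to $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$, using $\widetilde O(\varepsilon^{-2})$ samples. They asked for a polynomial time algorithm, and described as ideal a proper learner that is as fast as the best improper one.

We attain this ideal up to an additive term polylogarithmic in $n$, with the optimal sample size and without assuming that the data come from a PBD. The result rests on an algorithm that solves the fitting problem in Kolmogorov distance to global optimality, with polylogarithmic dependence on the accuracy.

The method has two ingredients: (i) the difference of two Poisson binomial distribution functions cannot alternate in sign more often than the difference of their sorted parameter vectors, and (ii) if the bounds are imposed in their natural order, then both the active bounds and the ties between parameters move in one direction only. The first gives global certificates of infeasibility. The second limits the number of exchange steps.

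Functions that oscillate between two bounds are classical for linear Chebyshev systems [4]. The pattern of ties used below is the one found by Arnold and Kostov for extremal power sums [5], [6]. Total positivity has recently been used to exclude spurious local minima when fitting mixtures with free weights [7], whereas the weights here are integer multiplicities. We handle these with Clarkson's reweighting scheme [8].

## 2 The model class; signs of the Jacobian

Let $V=\{1,\dots,n\}$ and $x\in[0,1]^n$. We call $x$ *sorted* if $x_1\ge\dots\ge x_n$, and we store it as a list of values with multiplicities. For $U\subseteq V$, let $P_U(m)$ be the coefficient of $z^m$ in $\prod_{i\in U}(1-x_i+x_iz)$. These numbers obey the classical recursion

$$P_U(m)=(1-x_i)P_{U\setminus i}(m)+x_iP_{U\setminus i}(m-1),\tag{1}$$

which is used in [9] to express marginals through leave-one-out count distributions.

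Let $X$ have the law $P=P_V$, with mean $\mu$ and variance $\sigma^2$. Its characteristic function satisfies

$$|\widehat P(\theta)|=\prod_i\bigl(1-4x_i(1-x_i)\sin^2\tfrac\theta2\bigr)^{1/2}\le e^{-2\sigma^2\theta^2/\pi^2},\qquad|\theta|\le\pi.\tag{2}$$

In particular, $\max_mP(m)=O(1/\sigma)$.

We treat two systems of functions $F_1,\dots,F_N$ in parallel, the *tails* and the *power sums*:

$$F_t(x)=\Pr[X>m_t]\qquad\text{or}\qquad F_t(x)=\sum_i x_i^{N+1-t}.\tag{3}$$

Here $m_1<\dots<m_N$ are consecutive integers, which in this section lie in $[0,n-1]$. We call the indices $t$ *rows*. Both systems are symmetric in $x$ and $nN$-Lipschitz in the maximum norm.

Consider the minor of the Jacobian with rows $t_1<\dots<t_k$ and columns $I=\{i_1<\dots<i_k\}$. We claim that it has the form

$$\det\Bigl(\frac{\partial F_{t_a}}{\partial x_{i_b}}\Bigr)_{a,b}=T(x)\prod_{b<c}(x_{i_b}-x_{i_c}),\qquad T(x)\ge0.\tag{4}$$

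For power sums, $T$ is a positive integer multiple of a Schur polynomial. It is therefore non-zero, has non-negative integer coefficients and has degree at most $N^2$.

For tails, (1) gives

$$\frac{\partial F_{t_a}}{\partial x_{i_b}}=P_{V\setminus i_b}(m_{t_a})=\sum_{e=0}^{k-1}P_{V\setminus I}(m_{t_a}-e)\,P_{I\setminus i_b}(e).$$

This is a product of two $k\times k$ matrices. Passing from the basis $z^e$ to $(z-1)^e$ preserves the determinant of the second matrix and turns its entries into the elementary symmetric polynomials of $(x_i)_{i\in I\setminus i_b}$. Its determinant is thus the Vandermonde product in (4).

By the Lindström–Gessel–Viennot formula [10], the determinant $T$ of the first matrix is the probability of the following event $A$. Take $k$ independent walks, started at $0,\dots,k-1$, each making a Bernoulli$(x_i)$ step for every $i\in V\setminus I$. Then $A$ is the event that they never meet and that they end at $m_{t_1},\dots,m_{t_k}$. This proves (4). All minors of the Jacobian are therefore non-negative at sorted points.

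We also need a quantitative version. Let $0<\gamma\le1/4$ and $x\in[\gamma,1-\gamma]^n$, and put

$$q_i=\min(x_i,1-x_i),\qquad q=\sum_iq_i\le2\sigma^2.$$

For tails, call $x$ *regular* if $\Pr[m_1\le X\le m_N+1]\ge1/4$. In that case (2) and Chebyshev's inequality give $\sigma=O(N)$ and $|m_t-\mu|=O(N)$. For power sums, call every $x$ regular.

To realise $A$, walk $a$ has to rise $\lambda_a=m_{t_a}-a+1$ times, where $0\le\lambda_1\le\dots\le\lambda_k\le n-k$. Let it rise at the $\lambda_a$ largest parameters outside $I$, with ties broken in a fixed way. These sets of steps are nested, so the walks do not meet. If $\lambda$ of the parameters outside $I$ exceed $1/2$, we obtain

$$T(x)\ge\prod_{a=1}^k\gamma^{|\lambda_a-\lambda|}e^{-2q}>0.$$

Since $|\lambda-\mu|\le q+k$, it follows that $T(x)\ge\gamma^{O(N^3)}$ at regular points.

Now let $x'$ be a complex vector with $|x_i'-x_i|\le\eta q_i$, where $\eta\le1$. Let $Z$ count the steps of the $k$ walks that take their less likely value (a fixed one of the two if $x_i=1/2$). When $x$ is replaced by $x'$, the weight of a configuration of walks is multiplied by a number within $e^{\eta(Z+2kq)}-1$ of $1$. We have $\mathbb E\,e^Z\le e^{2kq}$, so Jensen's inequality yields

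$$\Bigl|\frac{T(x')}{T(x)}-1\Bigr|\le\mathbb E\bigl[e^{\eta(Z+2kq)}\bigm|A\bigr]-1\le\Bigl(\frac{e^{4kq}}{T(x)}\Bigr)^{\eta}-1.$$

To evaluate $P_U$ at $x'$, note that the outcomes with more than $r$ less likely values have total absolute weight at most $e^{4q}2^{-r}$. It suffices to expand each group of equal parameters by the binomial theorem, keep the terms with at most $r$ such values, and convolve the groups. Large powers are computed by repeated squaring with rounding. At regular points $r=O(N^2+\ell)$ gives $\ell$ bits of accuracy. For power sums, the corresponding facts follow directly from the form of $T$. We have shown the following.

**Lemma 1.** *The factor $T$ is positive on $[\gamma,1-\gamma]^n$. If $x$ is a regular point of this cube and $|x'_i-x_i|\le\eta q_i$ with $\eta\le1$, then*

$$T(x)\ge\gamma^{O(N^3)},\qquad|T(x')/T(x)-1|\le\gamma^{-O(\eta N^3)}-1.$$

*If, in addition, $x'$ has at most $N+2$ distinct values, then $F(x')$ and any minor of the Jacobian at $x'$ can be computed to $\ell$ bits in time polynomial in $N$, $\ell$ and $\log(n/\gamma)$.*

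The signs of the minors have a global consequence. It follows from a theorem of Gale and Nikaido [11]: if $G$ is a differentiable map from a closed box in $\mathbb R^k$ to $\mathbb R^k$ and all principal minors of its Jacobian are everywhere positive, then the componentwise inequalities $u\ge u'$ and $G(u)\le G(u')$ imply $u=u'$.

Let $x,y$ be sorted, and suppose that $F(y)-F(x)$ has strictly alternating signs $v_1,\dots,v_k\in\{\pm1\}$ in rows $t_1<\dots<t_k$. Assume that $y-x$ has no subsequence with these signs. Search greedily for one, starting a new interval at each match. This splits $V$ into consecutive intervals $I_1,\dots,I_k$ such that $v_j(y_i-x_i)\le0$ on $I_j$. Only the first interval and some final ones can be empty. For $u\in[0,1]^k$ define

$$x(u)_i=x_i+u_j(y_i-x_i)\quad(i\in I_j),\qquad G_j(u)=-v_jF_{t_j}(x(u)).$$

The vector $x(u)$ is sorted. This is clear within an interval. At a boundary the two coordinates move in opposite directions, so $x(u)_i-x(u)_{i+1}$ is at least $x_i-x_{i+1}$ or at least $y_i-y_{i+1}$. Furthermore,

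$$\frac{\partial G_j}{\partial u_l}=v_jv_l\sum_{i\in I_l}|y_i-x_i|\,\frac{\partial F_{t_j}}{\partial x_i}.$$

By (4) and multilinearity, all principal minors of this matrix are non-negative. The theorem therefore applies to $G(u)+\eta u$ for every $\eta>0$. But $G(\mathbf 1)<G(\mathbf 0)$ in every component, which contradicts the theorem when $\eta$ is small.

Finally, few distinct parameters suffice, as in [3]. Among the sorted points of $[\gamma,1-\gamma]^n$ with a given value of $F$, choose one with the least number $d$ of distinct values in $(\gamma,1-\gamma)$. Keep all multiplicities fixed and let these values vary subject to $1-\gamma\ge\xi_1\ge\dots\ge\xi_d\ge\gamma$. The solutions form a compact set, on which all these inequalities are strict by minimality.

Take a solution that maximises $\xi_1$. If $d>N$, the Jacobian with respect to $\xi_2,\dots,\xi_{N+1}$ is non-singular by (4) and Lemma 1. The implicit function theorem then allows us to increase $\xi_1$. Hence $d\le N$, and we have the second tool.

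**Lemma 2.** *(a) Let $x,y$ be sorted. Every strictly alternating sign pattern that occurs as a subsequence of $F(y)-F(x)$ also occurs as a subsequence of $y-x$.*

*(b) Every value of $F$ on $[\gamma,1-\gamma]^n$ is attained at a sorted point $y$ of this cube with at most $N+1$ jumps, that is, positions $i$ with $y_i>y_{i+1}$.*

## 3 Fitting a model between given bounds

Given rational bounds and an accuracy $\delta\le1/8$, we want to solve

$$a_t\le F_t(x)\le b_t,\qquad t=1,\dots,N,\tag{5}$$

up to an error $\delta$.

For tails we now allow arbitrary consecutive thresholds, but require $a_1\ge3/4$ and $b_N\le1/4$. Rows with thresholds outside $[0,n-1]$ are constant, so we check and delete them. Afterwards $a_1\ge3/4$ or $m_1=0$, and likewise $b_N\le1/4$ or $m_N=n-1$.

We widen all bounds by $\delta/2$ and keep their names. Let $\gamma$ be a power of two of order $\delta/(nN^5)$, with a sufficiently small constant. If the original problem has a solution, we clip it to $[\gamma,1-\gamma]$ and apply Lemma 2(b). This gives a sorted *witness* $y\in[\gamma,1-\gamma]^n$ that has at most $N+1$ jumps and satisfies the widened bounds with margin $\delta/4$.

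**The exchange procedure.** Put $n_0=m_N+1$ for tails and $n_0=n$ for power sums. Suppose that $V$ is divided into $B=O(N^2)$ consecutive *blocks*, one of which ends at $n_0$. The choice of blocks is explained at the end of the section. We add an empty dummy block at either end.

A state of the procedure consists of a partition of the blocks into consecutive *groups* $G_0,\dots,G_{d+1}$, of values

$$1-\gamma=\xi_0\ge\xi_1\ge\dots\ge\xi_d\ge\xi_{d+1}=\gamma,$$

and of rows $t_1<\dots<t_d$. The current point $x$ equals $\xi_j$ on $G_j$. We maintain three invariants, the last two up to a numerical error smaller than $\delta/4$.

- **(I1)** Every group with an odd index is a single block.
- **(I2)** $F_t\ge a_t$ for all $t$, and $F_t\le b_t$ for all $t>t_1$.
- **(I3)** $F_{t_j}\ge b_{t_j}$ for odd $j$, and $F_{t_j}\le a_{t_j}$ for even $j$.

Initially the first $n_0$ coordinates equal $1-\gamma$ and the others equal $\gamma$. At this point all tails are at least $1-n\gamma$, and all power sums are maximal on the cube. If a lower bound fails here, there is no witness and we report infeasibility. If all bounds hold, we are done. Otherwise we set $d=1$, let $G_1$ be the block ending at $n_0$, and let $t_1$ be the last row that exceeds its upper bound.

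Let $M_j$ be the minor of $\partial F/\partial(\xi_1,\dots,\xi_d)$ with rows $t_2,\dots,t_d$ and with column $j$ omitted; for $d=1$ put $M_1=1$. Up to the sizes of the groups it has the form (4), so it is positive while the values are distinct. We move according to

$$\dot\xi_j=(-1)^jM_j,\qquad j=1,\dots,d.\tag{6}$$

The gap $g_j=\xi_j-\xi_{j+1}$ shrinks for odd $j$ and grows for even $j$.

By Laplace expansion, $-\dot F_t$ is the determinant with rows $t,t_2,\dots,t_d$, in this order. Thus rows $t_2,\dots,t_d$ stay constant and rows $t\le t_1$ decrease. A row between $t_j$ and $t_{j+1}$ moves with sign $(-1)^j$, and a row beyond $t_d$ moves with sign $(-1)^d$.

We continue until one of the following events occurs. If several occur together, we treat any one of them.

1. *A row $t<t_1$ reaches $a_t$.* Stop with failure.
2. *Row $t_1$ reaches $b_{t_1}$.* Replace $t_1$ by the last earlier row that exceeds its upper bound. If there is none, output $x$.
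3. *A row $t$ between $t_j$ and $t_{j+1}$ reaches the bound it is heading for.* Replace $t_{j+1}$ by $t$.
4. *A row $t>t_d$ reaches the bound it is heading for.* Append $t_{d+1}=t$. Take the last group with more than one block and make its last block a new group. If there is no such group, stop with failure.
5. *A gap $g_j$ with odd $j$ closes.* Merge $G_j$ into $G_{j+1}$. Take the last group before $G_j$ with more than one block and make its last block a new group. If there is no such group, stop with failure.

The directions of motion show that (I2) and (I3) are preserved. For (I1), note that a group that is split has an even index and keeps it. In event 4, all later groups are single blocks. In event 5, the merged group receives the even index $j+1$, the groups between it and the split group are single blocks, and all other indices are unchanged.

Event 4 occurs fewer than $N$ times. Events 2 and 3 decrease one of the $t_j$, and no $t_j$ ever increases. Event 5 replaces a boundary between groups by an earlier one, and only event 4 adds a boundary. There are therefore $O(N^2+NB)=O(N^3)$ events, including those that involve no motion.

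**What a failure certifies.** On failure we report those of the groups $G_1,\dots,G_d$, taken before the final event, that are single blocks. There are at most $N$ of them. We claim that the witness has a jump inside a reported block.

Suppose it does not. Then $y-x$ is constant on each reported block. It is also non-increasing on every group, non-positive on the first group and non-negative on the last. By (I3) and the margin of the witness, $F(y)-F(x)$ has the strict signs $-,+,-,\dots$ in rows $t_1,\dots,t_d$.

In event 1, row $t$ contributes a leading $+$. Lemma 2(a) gives a subsequence of $y-x$ of length $d+1$ with signs $+,-,+,\dots$. Its first term is not in $G_0$. Its terms $k$ and $k+1$ cannot both lie in $G_k$: for odd $k$ this group is a reported block, and for even $k$ the two signs are $-,+$. By induction, term $k$ lies in a group of index at least $k$. The last term must therefore lie in $G_{d+1}$. If $d+1$ is odd, this group is just the dummy block. If $d+1$ is even, the term is negative. Both cases are impossible.

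In event 4, the new row extends the alternation to length $d+1$. However, $V$ consists of only $d$ reported blocks, which contradicts Lemma 2(a).

In event 5, number the groups after the merger as $G'_0,\dots,G'_d$. Now $G'_0$ is just the dummy block, and every group with an even index is a reported or a dummy block. Lemma 2(a) gives a subsequence of length $d$ with signs $-,+,-,\dots$. The same induction, with the parities exchanged, puts its last term in $G'_d$. If $d$ is even, this group is the dummy block, and if $d$ is odd, the term is negative. This contradiction proves the claim.

**Following the motion in polynomial time.** We first check that the invariants imply regularity for tails. By (I2), or because $m_1=0$, we have $\Pr[X\ge m_1]\ge3/4-\delta$. If $t_1<N$, then similarly $\Pr[X>m_N+1]\le1/4+\delta$. If $t_1=N$, then $d$ has always been $1$ and the last $n-n_0$ coordinates are still $\gamma$, so the latter probability is at most $n\gamma$. Hence Lemma 1 applies throughout.

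Before each motion, we shift $\xi_1,\dots,\xi_d$ by $O(N\gamma)$ so that all gaps are at least $2\gamma$. A shrinking gap is declared closed once it is at most $\gamma$.

At the current point put $\rho_j=\min(g_{j-1},g_j)$ and $\Lambda=CN^3\log(1/\gamma)$, where $C$ is a large constant. Note that $\rho_j\le\min(\xi_j,1-\xi_j)$. On the complex polydisc $|\xi_j'-\xi_j|\le\rho_j/\Lambda$, each Vandermonde factor in (4) changes by a relative amount of at most $2/\Lambda$. Together with Lemma 1 this gives

$$|M_j(\xi')/M_j(\xi)-1|\le\tfrac12.\tag{7}$$

Rescale this polydisc to the unit polydisc, and rescale time so that (6) becomes $\dot\zeta=f(\zeta)$ with $1/4\le\|f(0)\|_\infty\le1/2$. Then $\|f\|_\infty\le1$ on the polydisc. Lemma 1 lets us evaluate $f$ to any polynomial number of bits in polynomial time.

The solution $\zeta(\tau)=\sum_{l\ge1}c_l\tau^l$ is holomorphic and bounded by $1$ for $|\tau|<1$, so $\|c_l\|_\infty\le1$. Its first $\ell$ terms therefore give $\ell$ bits for $0\le\tau\le1/4$. These terms are computed recursively, since $(l+1)c_{l+1}$ is the coefficient of $\tau^l$ in $f(c_1\tau+\dots+c_l\tau^l)$.

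For $|\tau|\le1/4$ the argument of $f$ has norm at most $1/3$, and $f$ is $2$-Lipschitz on the polydisc of radius $1/2$. A discrete Cauchy integral with $r>l$ equally spaced nodes on $|\tau|=1/8$ thus gives the coefficient with error $O(4^l2^{-r})$. Errors grow by a factor of at most $2^{O(\ell^2)}$ over the whole recursion. Hence a step of length up to $1/4$ can be computed to $\ell$ bits in polynomial time.

By (7), in a full step some $\xi_j$ moves by at least $\rho_j/(32\Lambda)$. Its neighbours are fixed or move in the opposite direction, so some gap changes by a relative amount of at least $1/(32\Lambda)$. Up to rounding, every gap is monotone and stays in $[\gamma/2,1]$. An event therefore occurs within $O(N\Lambda\log(1/\gamma))$ steps.

We test for events before the motion and after every step, using the computed values. A row that has passed its bound counts as having reached it. If the test first succeeds after a step, we bisect that step until we have two times within $2^{-\ell}$ of each other such that the test fails at the earlier one and succeeds at the later one. We stop at the later one.

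Every row is monotone along an exact trajectory, so each step adds only $O(nN2^{-\ell})$ to the error in (I2) and (I3). Take $\ell$ to be a large multiple of $\log(1/\gamma)$. The total error is then dominated by the shifts and mergers, which contribute $O(nN^2\gamma)$ per event. It is $O(nN^5\gamma)<\delta/4$, as required.

**Choosing the blocks.** Following [8], we give each position $1,\dots,n-1$ a weight, initially $1$. Let $W$ be the total weight. In each round we cut $V$ at $n_0$ and at no more than $2N(N+1)$ weighted quantiles, so that the positions inside any block weigh at most $W/(2N(N+1))$ together. We then run the exchange procedure. If it fails, we double the weights inside the reported blocks.

A failed round multiplies $W$ by at most $1+1/(2N+2)$. It also doubles the weight of at least one of the at most $N+1$ jumps of the witness. After $R$ failures,

$$2^{R/(N+1)}\le W\le n\,e^{R/(2N+2)},$$

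so $R=O(N\log n)$. If more rounds fail, there is no witness. The weights are piecewise constant with $O(NR)$ pieces, so the cuts are found in time polynomial in $N$ and $\log n$. This completes the proof of our first result.

**Theorem 1.** *Let $F$ be one of the systems (3), and for tails assume $a_1\ge3/4$ and $b_N\le1/4$. A deterministic algorithm either correctly reports that (5) has no solution in $[0,1]^n$, or finds $x\in[0,1]^n$ with at most $N+2$ distinct values that satisfies (5) up to $\delta$. Its running time is polynomial in $N$, $\log n$, $\log(1/\delta)$ and the bit length of the bounds.*

Take the thresholds $-1,\dots,n$ and bisect over the width of a band around a given distribution on $\{0,\dots,n\}$. This finds a PBD whose Kolmogorov distance to that distribution is within $\delta$ of the minimum, in time polynomial in the input length and $\log(1/\delta)$.

*Remark 1.* Already for $n=\Theta(\log(1/\delta))$, every $\delta$-cover of the class has $(1/\delta)^{\Omega(\log(1/\delta))}$ elements [2]. That bound limits only algorithms that enumerate a cover. For such $n$, Theorem 1 needs time polylogarithmic in $1/\delta$.

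## 4 Learning from samples

Let $D$ be an arbitrary distribution on $\{0,\dots,n\}$. Let $Q$ be a closest PBD of order $n$, with parameter vector $y$, and put $\mathrm{opt}=d_{TV}(D,Q)$. Write $L=\ln(1/\varepsilon)$ and fix a small $\beta>0$. Implied constants may depend on $\beta$, except those in exponents.

We will reach the error $O(\mathrm{opt}+\varepsilon)$. We may assume that $\varepsilon$ is below a suitable constant. We may assume the same of $\mathrm{opt}$, since otherwise any output will do.

**Reduction to a histogram.** Draw a pilot sample of constant size. With probability at least $0.95$, its distribution function is uniformly within $1/20$ of that of $Q$. Let $u\le v$ be its lower and upper quartiles, and put $\mu_0=u$ and $\sigma_0=v-u+1$.

Any PBD within Kolmogorov distance $1/20$ of $Q$ gives mass at least $0.3$ to $[u,v]$, and at least $0.15$ to each of $(-\infty,u]$ and $[v,\infty)$. By (2) and Chebyshev's inequality, it satisfies

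$$\sigma_0/C_0\le\sigma+1\le C_0\sigma_0,\qquad|\mu-\mu_0|\le C_0\sigma_0.\tag{8}$$

We take the absolute constant $C_0$ twice as large as necessary, and call a PBD *admissible* if it satisfies (8).

For a large constant $C_1$ and a small constant $c_1$, put

$$\theta_0=C_1\sqrt L/\sigma_0,\qquad h=\max(1,\lfloor c_1/\theta_0\rfloor).$$

Cover the integers with $|m-\mu_0|\le C_1(\sigma_0\sqrt L+L)$ by an interval $J$ consisting of $K=\Theta(L)$ bins of length $h$. The two remaining half-lines also count as bins. Let $\|f\|_{\rm bin}=\sum_I|\sum_{m\in I}f(m)|$, where $I$ runs through all bins.

By Bernstein's inequality, an admissible PBD has mass at most $\varepsilon^2$ outside $J$. If $h>1$, it also satisfies

$$\int_{|\theta|\ge\theta_0}e^{-2\sigma^2\theta^2/\pi^2}\,d\theta\le\varepsilon^3/\sigma_0,\tag{9}$$

which is the Fourier concentration exploited in [2]. We claim that for admissible $P$,

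$$\|P-Q\|_1\le2\|P-Q\|_{\rm bin}+O(\varepsilon).\tag{10}$$

This is immediate if $h=1$. Otherwise, let $\chi$ be a fixed smooth even function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\kappa$ be the sequence with Fourier transform $\chi(\theta/\theta_0)$, and let $\nabla$ denote the forward difference. Since $\kappa(m)=\theta_0\phi(\theta_0m)$ for a fixed Schwartz function $\phi$, we have

$$\|\kappa\|_1=O(1),\qquad\|\nabla\kappa\|_1=O(\theta_0),\qquad\sum_m|m\,\kappa(m)|=O(1/\theta_0).$$

By (2) and (9), $\|P-\kappa*P\|_\infty\le\varepsilon^3/\sigma_0$. Sum this bound over $|m-\mu_0|\le\sigma_0/\varepsilon$, and use Markov's inequality for the other $m$. This gives $\|P-\kappa*P\|_1=O(\varepsilon)$, and the same holds for $Q$.

For $g=\kappa*(P-Q)$, comparison with the average on each bin gives

$$\sum_{m\in J}|g(m)|\le\|g\|_{\rm bin}+h\|\nabla g\|_1\le\|g\|_{\rm bin}+O(c_1)\|P-Q\|_1.$$

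For small $c_1$ this proves (10).

Now draw $S=\lceil\varepsilon^{-2}\sqrt L\rceil$ further points, with empirical distribution $H$, and record the bin counts. For each bin,

$$\mathbb E|H(I)-D(I)|\le\min\Bigl(\sqrt{D(I)/S},\,2D(I)\Bigr)\le\sqrt{2Q(I)/S}+4|D(I)-Q(I)|.$$

The second inequality follows by distinguishing whether $D(I)\le2Q(I)$. The Cauchy–Schwarz inequality with weights $1+\operatorname{dist}(I,\mu_0)^2/\sigma_0^2$ gives

$$\sum_I\sqrt{Q(I)}=O\bigl(\sqrt{\sigma_0/h+1}\bigr)=O(L^{1/4}).$$

Hence $\mathbb E\|H-Q\|_{\rm bin}=O(\mathrm{opt}+\varepsilon)$.

Let $k=\lceil2/\beta\rceil+1$ and $Y=(X-\mu_0)/\sigma_0$. If $\sigma_0>\varepsilon^{-\beta}$, we also record the sample averages $A_j$ of $Y^j\mathbf 1[X\in J]$ for $j\le k$. In this case $|Y|=O(\sqrt L)$ on $J$, and $\mathbb E_QY^{2k}=O(1)$ by Bernstein's inequality. Adding the sampling error, the difference between $D$ and $Q$, and the truncation error gives

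$$\mathbb E|A_j-\mathbb E_QY^j|=O\bigl(L^{k/2}(\mathrm{opt}+\varepsilon)\bigr).$$

By Markov's inequality, with overall probability at least $0.9$ there is an $\eta=O(\mathrm{opt}+\varepsilon)$ of the form $2^i\varepsilon\le1$, $i\ge0$, such that

$$\|H-Q\|_{\rm bin}\le\eta,\qquad|A_j-\mathbb E_QY^j|\le\eta L^k.\tag{11}$$

We try all $O(L)$ possible values of $\eta$, generate candidates for each as described below, and discard the inadmissible ones. Of the remaining candidates, we output one that minimises $\|P-H\|_{\rm bin}$ up to an error $O(\varepsilon)$. By (10) and the triangle inequality, it suffices that the right $\eta$ produces one admissible candidate with $\|P-Q\|_{\rm bin}=O(\eta)$.

The bin masses of a candidate are obtained by discrete Fourier inversion modulo $|J|$, summing the geometric series over each bin. If $h=1$, there are $O(L)$ frequencies. If $h>1$, we keep the $O(L)$ frequencies with $|\theta|\le2\theta_0$. By (9) and the bound on the mass outside $J$, the error is $O(\varepsilon^2)$ per bin. The time is polynomial in $L$ and in the length of the candidate's description.

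**Small variance.** Suppose that $\sigma_0\le\varepsilon^{-\beta}$. Write the bins in $J$ as $(e_{j-1},e_j]$ for $j=1,\dots,K$, and put $\Delta_j=Q(X>e_j)-H(X>e_j)$. By (11),

$$|\Delta_0|+\sum_j|\Delta_j-\Delta_{j-1}|\le\eta.$$

Divide $0,\dots,K$ into $r=\lceil\beta L\rceil$ consecutive runs of length $O(1)$. In each run, round the minimum of $\Delta_j$ down and the maximum up to multiples of $\eta/r$. The resulting $r$ intervals have total length at most $3\eta$.

List their endpoints run by run, in units of $\eta/r$. This is an integer sequence of length $2r$ whose first entry and consecutive differences have absolute sum at most $8r$. There are at most $2^{2r}\binom{10r}{2r}\le2^{12r}$ such sequences, and we try them all.

Each sequence gives bounds for the tails at $e_0,\dots,e_K$. The integers in between get the bounds $[0,1]$. We also require the first tail to be at least $3/4$ and the last to be at most $1/4$. Unless these bounds are inconsistent, we apply Theorem 1 with $N=|J|+1=O(\varepsilon^{-\beta}L)$ and $\delta=\varepsilon/K$.

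For the right sequence $Q$ is feasible, so we obtain a PBD $P$ with

$$\sum_{j=0}^K|P(X>e_j)-Q(X>e_j)|=O(\eta).$$

Thus $\|P-Q\|_{\rm bin}=O(\eta)$. Every bin is either a single point or has $Q$-mass $O(L^{-1/2})$. Hence $P$ is within Kolmogorov distance $1/20$ of $Q$, and is admissible. The total time in this case is $O(\varepsilon^{-O(\beta)}\log^{O(1)}n)$.

**Large variance.** Suppose that $\sigma_0>\varepsilon^{-\beta}$, and let $s_j(x)=\sum_ix_i^j$. As in [3], we use the expansion

$$\log\mathbb E(1+\zeta)^X=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}s_j(x)\,\zeta^j,\qquad|\zeta|<1.\tag{12}$$

It shows that $s_j$ is a fixed linear combination of the first $j$ cumulants of $X$. The cumulants of $Y$ are polynomials in its moments, which are $O(1)$ under $Q$. An error $\omega\le1$ in the first $k$ moments of $Y$ therefore causes an error $O(\omega\sigma_0^j)$ in $s_j(y)$.

Put $\omega=\eta L^{-k-1}$, and try all moment vectors on a grid of mesh $\omega$ in the box given by (11). There are $L^{O(k^2)}$ of them. Convert each into estimates of $s_1,\dots,s_k$. Then apply Theorem 1 to the power sums, with the error bounds just described and with $\delta=\omega$. For the right grid point we obtain a PBD $P$ whose parameters satisfy

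$$|s_j(x)-s_j(y)|=O(\omega\sigma_0^j),\qquad j\le k.$$

Since $\mu=s_1$ and $\sigma^2=s_1-s_2$, this $P$ is admissible.

For $j>k$, the inequality $0\le x_i-x_i^j\le(j-1)x_i(1-x_i)$ gives $|s_j(x)-s_j(y)|=O(j\sigma_0^2)$. Insert $\zeta=e^{\mathrm i\theta}-1$ in (12), with $|\theta|\le\theta_0$. The exponential function is $1$-Lipschitz on the left half-plane, and $\sigma_0^{1-k}\le\varepsilon^2$. Therefore

$$|\widehat P(\theta)-\widehat Q(\theta)|=O\bigl(\omega L^{k/2}+\sigma_0^2\theta_0^{k+1}\bigr)=O(\eta/L).$$

Fourier inversion and (9) now give $|P(m)-Q(m)|=O(\theta_0\eta/L)$ for all $m$. Since $|J|=O(L/\theta_0)$, we obtain $\|P-Q\|_1=O(\eta)$, as required.

Each sample point is used only to increment one of $O(L)$ counters and to update $k$ integer sums. Taking $\beta$ to be a small multiple of $\alpha$ and rescaling $\varepsilon$, we arrive at the main result.

**Theorem 2.** *For every $\alpha\in(0,1]$ there are a constant $C_\alpha$ and an algorithm with the following property. Given $n\ge2$, $\varepsilon\in(0,1/2)$ and*

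$$O\bigl(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}\bigr)$$

*independent samples from an arbitrary distribution $D$ on $\{0,\dots,n\}$, it outputs the parameters of a PBD $P$ of order $n$ such that, with probability at least $9/10$,*

$$d_{TV}(P,D)\le C_\alpha\,\mathrm{opt}+\varepsilon.$$

*The algorithm makes one pass over the sample, with $O(1)$ arithmetic operations on $O(\log(n/\varepsilon))$-bit words per point. It then performs $O(\varepsilon^{-\alpha}\log^{O(1)}n)$ further bit operations.*

## 5 Conclusion

A Poisson binomial distribution can be fitted between bounds on its distribution function in time polynomial in its order and in the number of bits of accuracy. The resulting proper learner has the optimal sample size by the lower bound of [2], and it tolerates misspecification. Since $\varepsilon^{-1}\log^cn\le\varepsilon^{-2}+\log^{2c}n$, its running time is linear in the sample size, up to an additive term polylogarithmic in $n$.

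We have not tried to optimise $C_\alpha$. We also do not know whether the nearest PBD in total variation distance, rather than Kolmogorov distance, can be computed with polylogarithmic dependence on the accuracy.
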